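# Reconstructing an Electric Vehicle Fleet from Its Summed Responses to Time Slot Rankings

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Frank-Wolfe charging protocols, an aggregator broadcasts a ranking of $T$ time slots and collects only the sum of the responses of $N$ vehicles. This feature has been credited with protecting the privacy of drivers. We ask how many rankings it takes to undo the sum. The aggregator may choose the rankings freely, the sums are exact and cover the whole fleet, and each vehicle has one connection interval and a constant rate limit. Four rankings then isolate any prescribed interval, however large the fleet. If a single vehicle uses that interval, and it must charge for at least one slot and idle for at least one slot, they return its rate and energy demand exactly. Recovering everything that the sums can reveal takes on the order of $\min\{N,\ T+N^{2/3},\ T^2\}$ rankings. This is tight up to constants for $N\le T$ and for $N\ge T^3$. In between, it is tight up to a factor $\mathcal O(\log^4T)$, through a randomized scheme. The lower bounds hold for adaptive randomized aggregators, even if all chargers are identical.**

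## I. Introduction

The charging request of an electric vehicle (EV) tells when its owner comes home, when they leave, and how far they have driven. Decentralized schedulers aim to keep this information with the vehicle. The Frank-Wolfe protocol of Zhang, Kekatos, and Giannakis [1], [2] is especially frugal: only an ordering of the time slots and a step size are broadcast, and only a sum of charging profiles is returned. It is argued in [1] that privacy is preserved because individual profiles are never submitted. However, a vehicle cannot check that a ranking reflects the true load. It is thus natural to ask what an aggregator can learn by choosing the rankings, and how quickly.

Earlier work has mostly addressed defenses. Secure summation and secret sharing hide individual messages in [4] and [5], while [6] adds noise to price-based schemes such as [3]. Closest to our setting, [7] and [8] express the aggregate flexibility of a fleet as a sum of submodular functions, one for each connection interval. We study the inverse of that map. Related uniqueness results are known for signed Minkowski sums of simplices [9]. That sums can leak their terms is a classical theme [10], revisited for federated learning in [11] and for electricity market data in [12]. Those attacks rely on varying sets of contributors or on side information, whereas here every vehicle enters every sum. Coverage functions are learned from value queries in [13]. A ranking differs from a value query in that it returns $T$ values at once, but only along a chain of sets. We are not aware of earlier bounds on the number of rankings needed for reconstruction.

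This work makes two contributions. First, it identifies exactly what the sums reveal, and shows that the part belonging to any one connection interval is read with four rankings. Second, it determines the number of rankings needed for full reconstruction for all $N$ and $T$, up to logarithmic factors. As the fleet grows, this number passes through four regimes: $N$, $T$, $N^{2/3}$, and $T^2$. The results concern an aggregator that picks its own rankings. They make no claim about the transcript of an honest run.

Section II reviews the protocol, and Section III states the problem and the main result. Reconstruction schemes are developed in Section IV and lower bounds in Section V. Section VI works out an example, and Section VII concludes.

*Notation.* Boldface letters denote vectors and calligraphic letters denote sets. For integers $a\le b$, $[a,b]$ is the set $\{a,\dots,b\}$. The set $\mathcal S\pm1$ is a translate of $\mathcal S$, and $\mathbf 1_{\mathcal S}$ is its indicator vector.

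## II. The Ranking Protocol

Let $\mathcal T:=[1,T]$. Vehicle $n$ is connected during its *window* $[a_n,b_n]\subseteq\mathcal T$. It can draw at most $\bar p_n>0$ per slot, and needs energy $E_n$ with $0\le E_n\le\bar p_n(b_n-a_n+1)$. A *ranking* $\pi$ is an ordering of $\mathcal T$. On receiving $\pi$, the vehicle visits the slots of its window in that order and charges at full rate until its demand is met. The resulting profile is $\mathbf s_n^\pi$, and the aggregator receives the *response* $\mathbf y^\pi:=\sum_n\mathbf s_n^\pi$.

In [1], $\pi$ sorts the current total load, and each vehicle updates its schedule as $\mathbf p_n\leftarrow(1-\gamma)\mathbf p_n+\gamma\mathbf s_n^\pi$. The response does not depend on $\mathbf p_n$, and a step $\gamma=1$ overwrites the past. Probing rounds can therefore be followed by a fresh run without affecting the final schedule.

The entries of $\mathbf y^\pi$ over a prefix $\mathcal S$ of $\pi$ add up to

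$$f(\mathcal S):=\sum_n\min\{E_n,\ \bar p_n|\mathcal S\cap[a_n,b_n]|\}.\tag{1}$$

Observing $\mathbf y^\pi$ is thus the same as evaluating $f$ on all prefixes of $\pi$. Definition (1) makes sense for any finite set of integers. We may therefore broadcast an ordering of any such set, by deleting the integers outside $\mathcal T$ and appending the missing slots.

*Remark 1.* All upper bounds below extend to the projected gradient protocol of [3], if the aggregator can set prices freely and knows a bound on the rates. There, a vehicle returns the projection of $\mathbf p_n-\eta\mathbf c$ onto its feasible set, for a price vector $\mathbf c$ and a step $\eta>0$. This projection adds a constant to all entries and clips them to their limits. If the prices increase along $\pi$ in steps larger than $2\max_n\bar p_n/\eta$, the result is $\mathbf s_n^\pi$.

## III. Fleet Reconstruction Problem

Write $E_n=(m+u)\bar p_n$ with $m$ an integer and $u\in[0,1)$. For every integer $c\ge0$,

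$$\min\{E_n,\bar p_nc\}=\bar p_n(1-u)\min\{m,c\}+\bar p_nu\min\{m+1,c\}.$$

A term of level $0$ vanishes, and a term whose level equals the window length is additive over slots. The other terms are indexed by the *types*

$$\mathcal X:=\{(a,b,m):\ 1\le a<b\le T,\ 1\le m\le b-a\},\qquad|\mathcal X|=\tbinom{T+1}{3}.$$

Collecting terms gives

$$f(\mathcal S)=\sum_{t\in\mathcal S\cap\mathcal T}\nu(t)+\sum_{(a,b,m)\in\mathcal X}\mu(a,b,m)\min\{m,|\mathcal S\cap[a,b]|\},\tag{2}$$

where $\nu\ge0$, $\mu\ge0$, and $\mu$ has at most $2N$ nonzero entries. We set $\mu=0$ outside $\mathcal X$ and call $(\mu,\nu)$ the *signature* of the fleet.

The signature carries no names, but it is very informative. Suppose that vehicle $n$ is the only one with window $[a,b]$, and that $\bar p_n\le E_n\le(b-a)\bar p_n$. Then

$$\bar p_n=\sum_m\mu(a,b,m),\qquad E_n=\sum_m m\,\mu(a,b,m).\tag{3}$$

If several such vehicles share the window, (3) returns their total rate and total demand. The signature is also precisely what can be learned.

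**Proposition 1.** *Two fleets give the same response to every ranking if and only if they have the same signature. A fixed list of $\binom T2+1$ rankings determines the signature of every fleet.*

*Proof.* By (2), the signature determines all responses. For the converse, take $a<b$ and a set $\mathcal S$ of $m-1$ slots strictly between them, and let

$$G(a,b,m):=f(\mathcal S\cup\{a\})+f(\mathcal S\cup\{b\})-f(\mathcal S\cup\{a,b\})-f(\mathcal S).$$

The additive part of (2) cancels, as do windows that miss $a$ or $b$. A window containing both contains $\mathcal S$. For positive integers $m$ and $m'$,

$$2\min\{m',m\}-\min\{m',m+1\}-\min\{m',m-1\}=\begin{cases}1,&m'=m\\0,&\text{otherwise.}\end{cases}\tag{4}$$

Hence

$$G(a,b,m)=\sum_{a'\le a,\ b'\ge b}\mu(a',b',m).\tag{5}$$

With $G:=0$ for $a=0$ or $b=T+1$, it follows that

$$\mu(a,b,m)=G(a,b,m)-G(a-1,b,m)-G(a,b+1,m)+G(a-1,b+1,m).$$

Let $\mathcal S$ consist of the $m-1$ slots just before $b$. Every nonempty set needed is then a singleton or has the form $\{a'\}\cup[v,b']$ with $a'<v\le b'$. These are prefixes of the $\binom T2$ rankings that start with $a',b',b'-1,\dots,a'+1$, or of one more ranking that starts with $T$. Once $\mu$ is known, the singletons give $\nu$. ∎

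Let $R(N,T)$ be the least $k$ for which some adaptive, possibly randomized strategy uses at most $k$ rankings and, for every fleet of at most $N$ vehicles, outputs the signature with probability at least $2/3$. The strategy may depend on $N$ and $T$.

**Theorem 1.** *Let $N\ge2$, $T\ge3$, and $\rho:=\min\{N,\ T+N^{2/3},\ T^2\}$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\rho\ \le\ R(N,T)\ \le\ c_2\,\rho\log^4T.$$

*If $N\le T$ or $N\ge T^3$, a deterministic strategy uses at most $c_2\rho$ rankings. The lower bound holds even if all vehicles are known to have unit rate.*

The four regimes are as follows. The middle two hold up to the logarithmic factor.

| Fleet size | $N\le T$ | $T\le N\le T^{3/2}$ | $T^{3/2}\le N\le T^3$ | $N\ge T^3$ |
|---|---|---|---|---|
| Rankings | $N$ | $T$ | $N^{2/3}$ | $T^2$ |

Two symmetries will be used.

- *Mirroring* replaces slot $t$ by $T+1-t$. It maps type $(a,b,m)$ to $(T+1-b,T+1-a,m)$.
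- *Complementation* replaces $f(\mathcal S)$ by $f(\mathcal T\setminus\mathcal S)-f(\mathcal T)$, which is queried by reversing the rankings. For a window of length $L$, we have $\min\{m,L-c\}-m=\min\{L-m,c\}-c$. So the new function has the form (2), with type $(a,b,m)$ mapped to $(a,b,b-a+1-m)$ and with a signed $\nu$.

The sign of $\nu$ is immaterial below, because $\nu$ cancels from every reading.

## IV. Reconstruction Schemes

### A. Probing with Four Rankings

A *probe* consists of an integer $D\ge1$, finite nonempty sets of integers $\mathcal U,\mathcal V$ with $\max\mathcal U<\min\mathcal V$, and subsets $\mathcal A\subseteq\mathcal U$ and $\mathcal B\subseteq\mathcal V$ such that

$$(\mathcal A-1)\cap\mathcal U=\emptyset,\qquad(\mathcal B+1)\cap\mathcal V=\emptyset.$$

Its *span* is $[\min\mathcal U-1,\max\mathcal V+1]$. Let $P(a)$ count the elements of $\mathcal U$ that are at least $a$. Let $Q(v,b)$ count the elements $t\in\mathcal V$ with $v\le t\le b$. The *reading* of the probe at $v\in\mathcal V$ is

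$$r(v):=\sum_{a\in\mathcal A}\ \ \sum_{b\in\mathcal B:\ 1\le Q(v,b)\le D}\mu\big(a,\,b,\,P(a)+Q(v,b)-1\big).\tag{6}$$

**Lemma 1.** *Four rankings give all readings of any collection of probes with pairwise disjoint spans.*

*Proof.* Consider one probe, and order its span as follows. List $\mathcal U$, then $\mathcal V$ in decreasing order, and then the remaining slots. For each $b\in\mathcal B$, move $b+1$ to the position just before the element $v\in\mathcal V$ with $Q(v,b)=D+1$, if there is one. The prefix ending at $v\in\mathcal V$ is

$$\mathcal S=\mathcal U\cup\{t\in\mathcal V:t\ge v\}\cup\{b+1:\ b\in\mathcal B,\ Q(v,b)>D\}.$$

Let $\sigma$ swap $a$ with $a-1$ for all $a\in\mathcal A$, and let $\tau$ swap $b$ with $b+1$ for all $b\in\mathcal B$. These pairs are disjoint. Broadcast the ordering and its images under $\sigma$, $\tau$, and $\sigma\tau$. We claim that

$$r(v)=f(\sigma\mathcal S)+f(\tau\mathcal S)-f(\mathcal S)-f(\sigma\tau\mathcal S).\tag{7}$$

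In $\mathcal S$, the map $\sigma$ replaces each $a\in\mathcal A$ by $a-1$. The map $\tau$ replaces $b\in\mathcal B$ by $b+1$ when $1\le Q(v,b)\le D$. For the other $b\in\mathcal B$, the set $\mathcal S$ contains both or neither of $b$ and $b+1$. The two changes occur on disjoint slots, so the additive part of (2) cancels from (7). A window also cancels unless both maps change the number of slots of $\mathcal S$ that it contains.

For that to happen, the window must separate a pair swapped by $\sigma$ and a pair moved by $\tau$. All pairs of $\sigma$ lie to the left of all pairs of $\tau$. The window is therefore $[a,b]$ with $a\in\mathcal A$, $b\in\mathcal B$, and $1\le Q(v,b)\le D$. It contains no inserted slot $b'+1$, because $b'<b$ implies $Q(v,b')\le D$. Thus it contains $c=P(a)+Q(v,b)$ slots of $\mathcal S$, and each map lowers this count by one. By (4), the window contributes $\mu(a,b,c-1)$, which proves (7).

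For several probes, list the spans one after another and perform all swaps together. A prefix ending inside one span contains each other span entirely or not at all, so the other swaps leave it unchanged. The contributing windows lie inside the current span. Hence (7) still holds. ∎

A *line* is the set of all types that share a given value of one of the five pairs

$$(a,b),\quad(a,m),\quad(b,m),\quad(a,b-m),\quad(b,a+m).$$

Every type lies on five lines, and both symmetries map lines to lines.

**Proposition 2.** *For any $a<b$ in $\mathcal T$, four fixed rankings determine $\mu(a,b,m)$ for all $m$. Eight fixed rankings determine $\mu$ on any line.*

*Proof.* For the first claim, take $\mathcal U=\mathcal A=\{a\}$, $\mathcal V=[a+1,b]$, $\mathcal B=\{b\}$, and $D=T$. Then $r(v)=\mu(a,b,b-v+1)$.

For the line with fixed $(a,m)$, take $\mathcal U=[a,a+m-1]$, $\mathcal A=\{a\}$, and $D=1$. Let $\mathcal V=\mathcal B$ be the even slots of $[a+m,T]$ in one probe, and the odd slots in another, omitting a probe if its set is empty. Then $r(v)=\mu(a,v,m)$. The other three kinds of lines follow by symmetry. ∎

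### B. Small Fleets

The next lemma corrects any estimate whose errors have a common sign.

**Lemma 2.** *Suppose that the aggregator holds $\hat\mu$ and knows that $\hat\mu\ge\mu$, or knows that $\hat\mu\le\mu$. Suppose also that the types with $\hat\mu\ne\mu$ can be covered by $k$ lines. A deterministic procedure, knowing neither these lines nor $k$, finds the signature with at most $38k+2$ rankings.*

*Proof.* Let $\varepsilon:=|\hat\mu-\mu|$. Since the sign is known, any measured linear function of $\mu$ gives the same function of $\varepsilon$.

Broadcast the chronological ranking and its reverse. In the difference of the two responses, $\nu$ cancels and type $(a,b,m)$ contributes a multiple of $\mathbf 1_{[a,a+m-1]}-\mathbf 1_{[b-m+1,b]}$. This vector vanishes before slot $a$ and equals one at $a$, because $m\le b-a$. As $\varepsilon\ge0$, the aggregator can tell whether $\varepsilon=0$. If not, it finds the earliest arrival $a$ in the support of $\varepsilon$.

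Two rankings, starting with $a,a+1,\dots,T$ and with $a+1,\dots,T$, give $G(a,a+m,m)$ for all $m$. No error has an earlier arrival, so by (5) these values yield $\sum_b\varepsilon(a,b,m)$. Choose $m$ for which this sum is positive, and read the line with fixed $(a,m)$. This locates a type $x$ with $\varepsilon(x)>0$. Read the other four lines through $x$, and overwrite $\hat\mu$ with the true values on all five.

This pass uses $2+4+4\cdot8=38$ rankings and preserves the sign of the error. One of the $k$ covering lines contains $x$, and that line has just become free of errors. Repeating the pass, with the first two responses reused, gives $\varepsilon=0$ after at most $k$ passes. The chronological response then gives $\nu$. ∎

**Proposition 3.** *A deterministic strategy finds the signature of any fleet of at most $N$ vehicles with at most $20N+2$ rankings.*

*Proof.* Run the preceding procedure from $\hat\mu=0$, but read only the line with fixed $(a,m)$ in each pass. A pass then costs ten rankings and finds at least one new nonzero entry of $\mu$. There are at most $2N$ such entries. ∎

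### C. Large Fleets

To use far fewer than $N$ rankings, one probe must measure many types at once. Each reading is a sum of nonnegative entries of $\mu$, so it bounds each of them from above. As in the count-min sketch [14], we keep the smallest such bound. The difficulty is that (6) cannot distribute the types among the readings independently, and some types will collide with others too often. We show that these types lie on few lines, so that Lemma 2 can correct them.

The probes are built from random sets with a random density. For $0<\alpha\le1/2$, draw $\theta$ uniformly between $\alpha/2$ and $\alpha$, and independently draw $\phi$ uniformly between $0$ and $1$. Define

$$\mathcal Z(\alpha):=\{t\in\mathbb Z:\ \operatorname{frac}(\theta t+\phi)<\theta\}.$$

For $t\ne t'$, let $\kappa(t,t')$ count the elements of this set that are larger than $\min\{t,t'\}$ and at most $\max\{t,t'\}$.

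**Lemma 3.** *The set $\mathcal Z=\mathcal Z(\alpha)$ contains no two adjacent integers, and at most $\lceil\alpha\ell\rceil$ of any $\ell$ consecutive integers. Moreover, $\Pr(t\in\mathcal Z)=3\alpha/4$. For $t'\ne t$ and every integer $z\ge1$,*

$$\Pr\big(t'\in\mathcal Z,\ \kappa(t,t')=z\mid t\in\mathcal Z\big)\le\min\Big\{\frac6{|t'-t|},\ \frac{12\alpha}z\Big\},\tag{8}$$

$$\Pr(t'\in\mathcal Z\mid t\in\mathcal Z)\le12\alpha.\tag{9}$$

*Proof.* An integer $t$ belongs to $\mathcal Z$ exactly when $\lfloor\theta t+\phi\rfloor$ exceeds $\lfloor\theta(t-1)+\phi\rfloor$. Since $\theta\le\alpha\le1/2$, this gives the first two claims. Next, $\Pr(t\in\mathcal Z\mid\theta)=\theta$, so $\Pr(t\in\mathcal Z)=3\alpha/4$. Conditional on $t\in\mathcal Z$, the density of $\theta$ is $8\theta/(3\alpha^2)\le8/(3\alpha)$.

Let $\Delta:=|t'-t|$. If $t,t'\in\mathcal Z$, both fractional parts are below $\theta$, whence $|\kappa(t,t')-\theta\Delta|<\alpha$. The event in (8) therefore confines $\theta$ to an interval of length $2\alpha/\Delta$. Its conditional probability is at most $16/(3\Delta)\le6/\Delta$. The event also requires $z<\alpha(\Delta+1)\le2\alpha\Delta$. This gives the second bound in (8), and summing $6/\Delta$ over $1\le z<2\alpha\Delta$ gives (9). ∎

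Define

$$H:=\sum_{j=1}^T\frac1j,\qquad W:=\big\lceil(4NH)^{1/3}\big\rceil,\qquad K:=W^2+T.$$

For powers of two $\ell,M\in[1,T]$, let

$$M_0:=\min\{M,W\},\qquad\alpha:=\frac{M_0}{72K},\qquad\beta:=\frac1{36M_0},$$

and partition the integers into cells $\mathcal C_i:=[i\ell,(i+1)\ell-1]$.

An *$(\ell,M)$-trial* draws independent sets $\mathcal Z_1=\mathcal Z(\alpha)$ and $\mathcal Z_2=\mathcal Z(1/2)$. It forms $\mathcal Z_3$ by keeping each element of $\mathcal Z_2$ independently with probability $\beta$. For each $g\in[4,8]$ and each $i$ such that $\mathcal C_i$ meets $\mathcal T$, it reads the probe

$$\begin{aligned}\mathcal U=\mathcal A&=\mathcal Z_1\cap\mathcal C_i,&\mathcal V&=\mathcal C_{i+1}\cup\dots\cup\mathcal C_{i+g-1}\cup(\mathcal Z_2\cap\mathcal C_{i+g}),\\ \mathcal B&=\mathcal Z_3\cap\mathcal C_{i+g},&D&=2M,\end{aligned}\tag{10}$$

skipping it if $\mathcal U$ is empty. These are valid probes because $\mathcal Z_1$ and $\mathcal Z_2$ contain no adjacent integers. The span lies within cells $i-1,\dots,i+9$. Grouping the probes by $g$ and by $i$ modulo $11$, Lemma 1 shows that a trial costs at most $220$ rankings.

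---

**Algorithm 1** Reconstruction of a large fleet

**Input:** $N$ and $T$.

1. Obtain $f(\mathcal T)$ from one ranking, and set $\hat\mu(x):=f(\mathcal T)$ for all $x\in\mathcal X$.
2. Set $\hat\mu$ to the true values on all windows with $b-a\le3$, using Proposition 2.
3. For all powers of two $\ell,M\in[1,T]$, run $\lceil10^5K\ln T\rceil$ independent $(\ell,M)$-trials. Do this for the original, mirrored, complemented, and mirrored complemented problems.
4. Lower each $\hat\mu(x)$ to the smallest reading in which $\mu(x)$ is a term, if that reading is smaller.
5. Apply Lemma 2 to $\hat\mu$.

---

**Proposition 4.** *Algorithm 1 always returns the correct signature. For every fleet of at most $N$ vehicles, it uses $\mathcal O((T+N^{2/3})\log^4T)$ rankings with probability at least $1-T^{-2}$.*

*Proof.* We have $\mu(x)\le f(\mathcal T)$, and all terms in (6) are nonnegative. Thus $\hat\mu\ge\mu$ after step 4, and Lemma 2 gives correctness. Steps 1–4 use $\mathcal O(K\log^3T)$ rankings, where $K=\mathcal O(T+(N\log T)^{2/3})$. It suffices to show that, with probability at least $1-T^{-2}$, the errors left after step 4 are covered by $10W^2$ lines.

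*Regular types.* Let $\mathcal Y$ be the support of $\mu$, with elements written $(a',b',m')$. Define the sums over $\mathcal Y$

$$\Phi_1(b):=\sum_{b'\ne b}\frac1{|b'-b|},\qquad\Phi_2(a,b):=\sum_{a'=a,\ b'\ne b}\frac1{|b'-b|},\qquad\Phi_3(b,m):=\sum_{b'=b,\ m'\ne m}\frac1{|m'-m|}.$$

Summing any of these functions over all its arguments in $[1,T]$ gives at most $2H|\mathcal Y|\le W^3$. Hence $\Phi_1>W^2$ for at most $W$ slots. Likewise, each of $\Phi_2>W$ and $\Phi_3>W$ holds on at most $W^2$ lines.

Call a type *regular* if $b-a\ge4$, $2m\le b-a+1$, and

$$\Phi_1(b)\le W^2,\qquad\Phi_2(a,b)\le W,\qquad\Phi_3(b,m)\le W.\tag{11}$$

Consider a type with $b-a\ge4$ and $2m\le b-a+1$ that is regular in neither the original nor the mirrored problem. If it violates the second or third condition of (11) in one of them, it lies on one of at most $4W^2$ lines. Otherwise, it violates the first condition in both. Then $b$ and $a$ each belong to a set of at most $W$ slots, which accounts for at most $W^2$ further lines.

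Complementation handles the types with $2m>b-a+1$ in the same way. Thus, outside $10W^2$ lines, every type with $b-a\ge4$ is regular in at least one of the four problems.

*Selection.* Fix a regular type $x=(a,b,m)$, which need not belong to $\mathcal Y$. Choose $\ell$ and $M$ with $4\ell\le b-a<8\ell$ and $M\le m<2M$. Then $a\in\mathcal C_i$ and $b\in\mathcal C_{i+g}$ for some $i$ and some $g\in[4,8]$. Also $m\le(g+1)\ell/2\le(g-1)\ell$.

Say that an $(\ell,M)$-trial *selects* $x$ if $a\in\mathcal Z_1$ and $b\in\mathcal Z_3$. This happens with probability

$$\frac{3\alpha}4\cdot\frac{3\beta}8=\frac1{9216K}.\tag{12}$$

In that case, the probe (10) has $1\le P(a)\le\lceil\alpha\ell\rceil\le M\le m$, because $\ell\le K$. The number $j:=m+1-P(a)$ thus satisfies $1\le j\le m<D$. The set $\mathcal V$ has at least $(g-1)\ell\ge j$ elements below $b$, so some $v\in\mathcal V$ has $Q(v,b)=j$. Then $\mu(x)$ is a term of $r(v)$.

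*Collisions.* Condition on the selection of $x$. The sets $\mathcal Z_1$ and $\mathcal Z_2$ remain independent, with the conditional laws of Lemma 3, and the thinning of slots other than $b$ is unaffected. Another type $(a',b',m')\in\mathcal Y$ enters $r(v)$ only if $a'\in\mathcal A$, $b'\in\mathcal B$, $1\le Q(v,b')\le D$, and

$$m'-m=\big[P(a')-P(a)\big]+\big[Q(v,b')-Q(v,b)\big].\tag{13}$$

For $a'\ne a$, the first bracket has absolute value $\kappa(a,a')\ge1$, counted in $\mathcal Z_1$. For $b'\ne b$, the second has absolute value $\kappa(b,b')\ge1$, counted in $\mathcal Z_2$. The case $(a',b')=(a,b)$ would force $m'=m$, so three cases remain.

1. *$a'\ne a$ and $b'\ne b$.* By (9), $a'\in\mathcal Z_1$ has probability at most $12\alpha$. Given $\mathcal Z_1$, equation (13) prescribes $\kappa(b,b')$. By (8), a collision has probability at most $12\alpha\cdot6\beta/|b'-b|$.
2. *$a'=a$ and $b'\ne b$.* By (8), a collision has probability at most $6\beta/|b'-b|$. In addition, fewer than $2D$ elements $b'\in\mathcal Z_2$ satisfy $\kappa(b,b')<D$. Each is kept with probability $\beta$ and contributes at most one type. So the expected number of collisions in this case is also at most $4M\beta$.
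3. *$a'\ne a$ and $b'=b$.* Here $\kappa(a,a')=|m'-m|\ge1$. By (8), a collision has probability at most $12\alpha/|m'-m|$.

By (11), the expected number of collisions is at most

$$72\alpha\beta W^2+\beta\min\{6W,4M\}+12\alpha W\ \le\ \frac1{36}+\frac16+\frac16\ <\ \frac12.$$

Together with (12), this shows that a trial selects $x$ without collision with probability at least $1/(18432K)$. When it does, $r(v)=\mu(x)$. All the trials fail for $x$ with probability at most $T^{-5}$. A union bound over fewer than $T^3$ types completes the proof. ∎

## V. Lower Bounds

There are two obstructions. Some local changes to a fleet cannot be tested by the same ranking, and a response carries few numbers when the windows are crowded together. The first argument is of the block sensitivity type [15].

**Proposition 5.** *Let $N\ge2$ and $T\ge3$, and set*

$$h:=\min\{\lfloor N/2\rfloor,\lfloor(T-1)/2\rfloor\},\qquad d:=\min\{T,\lfloor(6N)^{1/3}\rfloor\}.$$

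*Even for fleets with unit rates, $R(N,T)\ge\max\{h/3,\ (d^2-1)/6\}$.*

*Proof.* Consider a strategy that uses $k$ rankings.

*First bound.* All vehicles here have unit demand. For each $i\in[1,h]$, fleet $\mathcal F_0$ contains two vehicles with windows $[i,i+h+1]$ and $[i+1,i+h]$. Fleet $\mathcal F_i$ replaces this pair by vehicles with windows $[i,i+h]$ and $[i+1,i+h+1]$. The two signatures differ at $(i,i+h+1,1)$. By (1), the functions $f$ of $\mathcal F_0$ and $\mathcal F_i$ differ only on sets $\mathcal S$ with

$$\mathcal S\cap[i,i+h+1]=\{i,\ i+h+1\}.\tag{14}$$

Let $i<j\le h$. A set satisfying (14) for $i$ contains $i+h+1$ and omits $j$. A set satisfying it for $j$ contains $j$ and omits $i+h+1$. Two such sets are not nested, so one ranking distinguishes $\mathcal F_0$ from at most one $\mathcal F_i$.

Run the strategy on $\mathcal F_0$. Some $\mathcal F_i$ is distinguished with probability at most $k/h$. When it is not distinguished, the run on $\mathcal F_i$ with the same random seed gives the same output, which is wrong for at least one of the two fleets. The two error probabilities therefore add up to at least $1-k/h$. Hence $k\ge h/3$.

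*Second bound.* There are $J:=(d^3-d)/6\le N$ types with $b\le d$. For each of them, include a vehicle with window $[a,b]$ and demand $m-1+u(a,b,m)$, where $\mathbf u$ is uniform on the open unit cube of dimension $J$. Then

$$\mu(a,b,m)=\begin{cases}u(a,b,m)+1-u(a,b,m+1),&m<b-a\\u(a,b,m),&m=b-a.\end{cases}$$

Thus $\mu$ is an injective affine function of $\mathbf u$, and $\nu=0$. Every response is affine in $\mathbf u$ and vanishes outside $[1,d]$.

Suppose that $kd<J$, and fix the random seed. For each of the finitely many sequences of $k$ rankings, there is a nonzero direction in $\mathbb R^J$ along which all $k$ responses are constant. Every straight line in that direction contains at most one $\mathbf u$ that generates this sequence and is decoded correctly. By Fubini's theorem, the strategy succeeds with probability zero over $\mathbf u$ and the seed. Therefore $k\ge J/d=(d^2-1)/6$. ∎

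*Proof of Theorem 1.* Proposition 5 bounds $R(N,T)$ from below by a constant times

$$\max\big\{\min\{N,T\},\ \min\{N^{2/3},T^2\}\big\}\ \ge\ \rho/2.$$

The three terms of $\rho$ are attained by Propositions 3, 4, and 1, respectively, with Algorithm 1 stopped if it exceeds its budget. For $N\le T$ we have $\rho=N$, and for $N\ge T^3$ we have $\rho=T^2$. The corresponding strategies are deterministic and have no logarithmic factor. ∎

## VI. Numerical Example

The four-ranking probe can be checked by hand. Let $T=5$, and take three vehicles whose window, rate, and demand are $([1,4],2,3)$, $([2,4],4,5)$, and $([2,5],3,6)$. To inspect the window $[2,4]$, Proposition 2 prescribes the following rankings.

| Ranking | Response on slots $1,\dots,5$ | $f$ on first two slots | $f$ on first three slots |
|---|---|---|---|
| $2,4,3,1,5$ | $0,9,0,5,0$ | 14 | 14 |
| $1,4,3,2,5$ | $2,0,4,8,0$ | 10 | 14 |
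| $2,5,3,1,4$ | $0,9,2,0,3$ | 12 | 14 |
| $1,5,3,2,4$ | $2,1,8,0,3$ | 5 | 13 |

Formula (7) gives $\mu(2,4,1)=10+12-14-5=3$ and $\mu(2,4,2)=14+14-14-13=1$. By (3), the vehicle has rate $4$ and demand $5$. Adding any number of vehicles with other windows leaves both readings unchanged.

At the size tested in [1], with $N=52$ and $T=96$, Proposition 3 recovers the whole signature with at most $1042$ rankings. The constants in Algorithm 1 are large, so its advantage is asymptotic.

## VII. Conclusions

Exact summation does not conceal charging requests from an aggregator that can choose the rankings. Four rankings isolate any connection interval, and full reconstruction takes $\min\{N,T+N^{2/3},T^2\}$ rankings up to constant and logarithmic factors. The lower bounds are not a privacy guarantee, since a targeted inquiry is so much cheaper than full reconstruction. Computing the same sums cryptographically would not help either, because the schemes use nothing but the sums. Protection must come from changing the model, for example by adding noise or by making the rankings verifiable. It remains open whether the logarithmic factor and the randomization can be removed for $T<N<T^3$, and how much an honest run reveals.
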